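# An almost-linear time approximation algorithm for the survivable network design problem with arbitrary requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The survivable network design problem asks for a cheapest subgraph of an undirected graph that joins each listed pair of vertices by a prescribed number of edge-disjoint paths. No edge may be bought twice. Let $k$ be the largest requirement and $m$ the total number of vertices, edges and listed pairs. The algorithm of Gabow, Goemans and Williamson has guarantee $2k-1$ for $k\ge2$, and its time bound is quadratic in both $k$ and the number of vertices. We give a randomized algorithm that runs in time $m^{1+o(1)}$ for every $k$ and, with high probability, finds a subgraph meeting all requirements at $O(\log^4k)$ times the optimal cost. For each fixed $\varepsilon>0$ the guarantee is $O(\log^3k)$ in time $O(m^{1+\varepsilon})$. The algorithm raises connectivity by many units at once. It rests on a description of the nearly most violated cuts by a few Gomory–Hu trees, and on a method for approximating many overlapping minimum-cost flow problems together.

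## 1. Introduction

An instance of the *survivable network design problem* (SNDP) consists of an undirected graph $G=(V,E)$ on $n$ vertices, costs $c_e\ge0$, and a list of *demands*. A demand is a pair of vertices with a positive integer requirement $r$. A solution is a subset of $E$ that contains $r$ edge-disjoint paths for each demand. Parallel edges are allowed in $G$.

We assume that a solution exists and write OPT for the least cost of one. Throughout, $k$ is the largest requirement, $m$ counts vertices, edges and demands together, and $\log x$ means $\max(1,\log_2x)$.

Williamson et al. [23] gave the first approximation algorithm for SNDP. Gabow, Goemans and Williamson [12] reduced its running time, Goemans et al. [15] improved its guarantee, and Jain [18] reached the factor 2 by linear programming. Faster algorithms have since been found for special cases (Table 1). Chalermsook et al. [5] name two obstacles to fast algorithms for the general problem: solving the linear program and producing an integral solution. To our knowledge, no subquadratic algorithm with a nontrivial guarantee has been published for arbitrary requirements.

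**Table 1.** Guarantees and time bounds. Here $\mathcal H(k)=1+\frac12+\dots+\frac1k$, and $2k-1$ is to be read as 2 when $k=1$.

| Requirements | Guarantee | Time | Reference |
|---|---|---|---|
| $k=1$ | $2+\varepsilon$ | $\tilde O(m)$ | [9] |
| $k$ for all pairs | $2+\varepsilon$ | $\tilde O((\lvert E\rvert+k^2n^{3/2})/\varepsilon^2)$ | [5] |
| $k$ for all pairs | $2$ | $\tilde O(k\lvert E\rvert+k^4n)$ | [24] |
| arbitrary | $2k-1$ | $O(k^3n^4)$ | [23] |
| arbitrary | $2k-1$ | $\tilde O(k^2n^2)$ | [12] |
| arbitrary | $2\mathcal H(k)$ | $\tilde O(k^2n^2)$ | [15] |
| arbitrary | $2$; $2+\varepsilon$ | polynomial | [18]; [10] |
| arbitrary | $O(\log^4k)$ | $m^{1+o(1)}$, randomized | this paper |

**Theorem 1.1.** *Let $\ell$ be an integer with $1\le\ell\le\log\log m$. There is a randomized algorithm for SNDP that, with high probability, runs in time $m^{1+1/\ell+o(1)}$ and returns a solution of cost*
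$$O(16^\ell\,\ell^2\log^3k)\cdot\mathrm{OPT}.$$
*If $k\le m^{1/\ell}$ the cost is $O(\log k)\cdot\mathrm{OPT}$.*

**Corollary 1.2.** *With high probability, SNDP can be approximated within $O(\log^4k)$ in time $m^{1+o(1)}$, and within $O(\log^3k)$ in time $O(m^{1+\varepsilon})$ for any fixed $\varepsilon>0$.*

For the first bound take $\ell=\lceil\log\log\log m\rceil$, and note that $16^\ell\ell^2=O(\log k)$ when $k>m^{1/\ell}$. For the second take $\ell$ constant.

Any algorithm with a finite guarantee can decide whether two vertices are joined by $k$ edge-disjoint paths of zero cost. So the time bound cannot be substantially improved without a faster algorithm for undirected unit-capacity maximum flow.

The algorithms of [23, 12, 15] gain one unit of connectivity per phase, so even linear-time phases would take time $km$. They use unit steps because the most violated cuts can be uncrossed exactly. Larger steps raise two difficulties.

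The first is to describe the cuts that are only *nearly* most violated. Theorem 5.3 of [12] shows that a Gomory–Hu tree contains one most violated cut. We subtract from the violation of each set a concave function of its size. After this change, disjoint paths in $O(\log m)$ Gomory–Hu trees describe *all* nearly most violated sets of a given approximate size. Each path defines one flow problem.

The second is that these flow problems are numerous and overlap. We solve them fractionally in groups, in a way that touches few edges, and then recurse on smaller groups inside the touched edges. In the end each problem has a small graph of its own, where an integral flow can be computed directly.

Several ingredients are borrowed. Treating the largest deficiency first is from [15], and the auxiliary root vertex is from Frank [11]. Section 5.3 adapts the isolating cuts technique [19, 1, 6] from cuts to flow potentials. Section 5.4 uses multiplicative weights [14], with the packing of many objects per step as in [17]. Section 5.6 is a fast version of the primal–dual method [16, 23, 12].

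Section 2 gives the algorithm in terms of three subroutines. Section 3 shows that it makes the intended progress, and Section 4 bounds its cost. Section 5 implements the subroutines.

## 2. The main algorithm

### 2.1. Notation and tools

We assume that $m$ is large and put $L=\lceil\log m\rceil$. All statements about subroutines hold with probability $1-m^{-C}$, for any fixed $C$.

Let $f(S)$ be the largest requirement separated by $S\subseteq V$, or 0 if there is none. It is standard [18] that for all $A,B$,
$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A-B)+f(B-A)\}.$$
The algorithm keeps a set $F$ of bought edges. The *deficiency* of $S$ is $b(S)=f(S)-|\delta_F(S)|$.

Add a *root* $z\notin V$. A *network* consists of $F$, with unit capacities, and *root edges* $vz$ with nonnegative capacities. Cuts are always named by the side avoiding $z$. The cut function $d$ of a network is submodular. If the root edge at each $v$ has capacity at least $\omega(v)$, then counting edges gives
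$$d(A-B)+d(B-A)\le d(A)+d(B)-2\omega(A\cap B).\tag{1}$$

We use two algorithms for data that scale to polynomially bounded integers.

- A Gomory–Hu tree can be found in time $m^{1+o(1)}$ [2]. The values of $f$ on all its cuts take near-linear time, by processing the demands in decreasing order with a union–find structure. This yields the maximum deficiency [12, Theorem 5.3].
- An optimal integral minimum-cost flow on $N$ arcs can be found in time $Nm^{o(1)}$ [7]. A shortest path computation [3] then gives optimal dual potentials.

To bound the costs, find by binary search the least $c_0$ such that the edges of cost at most $c_0$ form a solution. If $c_0=0$ we are done. Otherwise $c_0\le\mathrm{OPT}\le mc_0$. Delete the edges costing more than $mc_0$ and replace $c_e$ by $m^3(\lfloor mc_e/c_0\rfloor+1)$. This loses a factor of at most 2. So we assume that costs are integers in $[m^3,2m^5]$.

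### 2.2. Three subroutines

A *list* $T$ is a sequence $u_1,\dots,u_s$ of distinct vertices of $V$, with a further vertex $u_{s+1}$, its *stop*, and integers $f_1,\dots,f_s$. The stop may be $z$. A *system* consists of disjoint lists, a network with cut function $d^+$, and a number $D$.

A set $S$ is *admissible* for $T$ if it avoids the stop and all other lists of the system, and $S\cap T=\{u_1,\dots,u_i\}$ for some $i\ge1$. We then write $f_T(S)=f_i$. The *surplus* of $S$ is $d^+(S)-f_T(S)+D$.

**Lemma 2.1.** *Consider a network with cut function $d$ whose root edges have capacities at least $\omega(v)\ge0$. Suppose that $g>0$ and that for all $S\subseteq V$,*
$$\operatorname{sl}(S):=d(S)-f(S)+D\ \ge\ \bigl(\sqrt{\omega(S)}-\sqrt g\bigr)^2.\tag{2}$$
*Put $\theta=g/(2\cdot10^6)$. In time $m^{1+o(1)}$ we can find $O(L)$ systems with this $D$, each with a network obtained by adding $10^{-6}\omega(v)$ to some root edges $vz$, such that:*

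*(a) Every admissible set has nonnegative surplus. If the surplus is at most $\theta$, then $f(S)\ge f_T(S)$, so that $\operatorname{sl}(S)$ is at most the surplus.*

*(b) Every set with $\operatorname{sl}(S)\le\theta/100$ is admissible, with surplus less than $\theta/20$, for some list of some system.*

*(c) Each list comes with an admissible set of surplus at most $\theta$. Within a system these sets are disjoint.*

A *token* is a root edge of unit capacity.

**Lemma 2.2.** *Consider a system with $q\ge1$ lists, integer data and nonnegative surpluses. Let $\theta$ be an even integer with $L^8\le\theta\le|E|/q$. Suppose there are $Q\subseteq E-F$ and $\alpha\le1$, unknown to the algorithm, such that adding $Q$ with capacity $\alpha$ raises every surplus to at least $\theta$.*

*Then in time $m^{1+1/\ell+o(1)}$ we can find $P\subseteq E-F$ and at most $2\theta q/L^6$ tokens whose addition raises every surplus to at least $\theta/16$, with*
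$$c(P)=O(16^\ell)\,(\alpha\,c(Q)+m^2).$$

**Lemma 2.3.** *If the maximum deficiency is $\Delta\ge1$, then in time $m^{1+o(1)}$ we can find edges of cost at most $50\,\mathrm{OPT}/\Delta$ whose purchase lowers it.*

### 2.3. Phases and sweeps

The algorithm is shown in Figs. 1 and 2. A phase with large $\Delta$ lowers the maximum deficiency by a constant factor. Each of its rounds first marks a few vertices that meet all sets of high deficiency. It then buys edges for the sets that contain few marked vertices.

**Fig. 1.** The main algorithm.

```
F ← ∅
while the maximum deficiency Δ is positive:                (a phase)
    if Δ ≤ m^(1/ℓ):
        add to F the edges given by Lemma 2.3
    else:
        M ← ⌈Δ/2⌉;  W ← ⌊Δ/(12L)⌋
        repeat ⌊L/log L⌋ + 1 times:                        (a round)
            Z ← the vertices marked by Sweep(mark, V, M, W/√m)
            Sweep(buy, Z, M + W, W/L³)
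            M ← M + 3W
return F
```

**Fig. 2.** The procedure Sweep(mode, $R$, $M$, $\sigma_0$). Here $\eta=10^{-10}$.

```
let the working network be F, with no root edges;  σ ← Δ
while σ > σ₀:                                              (a pass)
    for each i ≥ 0 with (1+η)^i σ/2 ≤ Δ:                   (a stage)
        g ← (1+η)^i σ/2, rounded up;  p ← σ²/(4g), rounded up
        ω(v) ← p for v ∈ R, and 0 otherwise;  D ← M + g
        apply Lemma 2.1 to the working network plus root edges ω
        if mode = mark:
            mark the first vertex of every list, and give it a
            root edge of capacity Δ in the working network
        if mode = buy:
            apply Lemma 2.2 separately to each nonempty system;
            then add all edges found to F, and add all edges and
            tokens found to the working network
    σ ← (1−η)σ
```

Rounding changes $g$ and $p$ by a factor of at most $1+\eta$. In a marking sweep we round to multiples of a small inverse polynomial in $m$. In a buying sweep we round to multiples of $4\cdot10^6$. This is possible because there $g,p=\Omega(\Delta/L^8)$, and $\Delta>m^{1/\ell}$ exceeds every fixed power of $L$. All root edges, including tokens, are discarded when a sweep ends.

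## 3. Correctness

Fix a phase with $\Delta>m^{1/\ell}$. Let $\nu(M)$ be the largest number of disjoint sets of deficiency greater than $M$. It cannot increase when edges are bought or $M$ is raised. During a sweep, let $b_0(S)$ be $f(S)$ minus the capacity of $\delta(S)$ in the working network. Thus $b_0\le b\le\Delta$.

**Lemma 3.1.** *Suppose a sweep starts with $\Delta/2\le M\le\Delta$, and with $b(S)\le M$ for every $S$ disjoint from $R$. Then before each pass, and at the end of the sweep,*
$$b_0(S)\le M+\sigma\sqrt{|S\cap R|}\qquad\text{for all }S\subseteq V.\tag{3}$$
*Every system has at most $\nu(M)$ lists. In a buying sweep, Lemma 2.2 applies with $\alpha=2\theta/\Delta$ and with $Q$ the unbought edges of an optimal solution.*

**Proof.** Inequality (3) holds initially, when $\sigma=\Delta$. Assume it holds before a pass. It stays true during the pass because $b_0$ only decreases.

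Consider a stage, and write $x=|S\cap R|$. Since $4pg\ge\sigma^2$,
$$\operatorname{sl}(S)=M+g+px-b_0(S)\ge g+px-2\sqrt{pgx}.$$
This is (2), so Lemma 2.1 applies.

By Lemma 2.1(a), an admissible set of surplus at most $\theta$ has
$$b(S)\ge b_0(S)\ge M+g-\theta>M\ge\Delta/2.$$
With part (c), this bounds the number $q$ of lists by $\nu(M)$. Such a set is also crossed by more than $\Delta/2$ edges of $Q$. Hence adding $Q$ with capacity $\alpha$ raises every surplus to at least $\theta$, and $q\le4|E|/\Delta$. In a buying sweep the data are integers and $L^8\le\theta\le\Delta/10^6$. So Lemma 2.2 applies.

Now take a set with $\operatorname{sl}(S)\le\theta/100$ before the stage, and use part (b). Marking adds at least $\Delta$ to its cut. Buying adds more than $\theta/16-\theta/20>\theta/100$. So after the stage every set has $\operatorname{sl}(S)>\theta/100$.

Suppose that after the pass some set has $b_0(S)>M+(1-\eta)\sigma\sqrt x$. Then $x\ge1$, and $y=\sigma\sqrt x/2$ lies in $[\sigma/2,\Delta/2]$. Some stage had $y\le g\le(1+3\eta)y$, and therefore $px\le(1+\eta)y$. At the end of that stage,
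$$\operatorname{sl}(S)<(1+3\eta)y+(1+\eta)y-2(1-\eta)y\le6\eta g<\theta/100.$$
This contradiction proves (3) for the next value of $\sigma$. ∎

**Theorem 3.2.** *A phase with $\Delta>m^{1/\ell}$ lowers the maximum deficiency to at most $0.8\Delta$.*

**Proof.** There are at most $L$ rounds, so $M$ never exceeds $\lceil\Delta/2\rceil+\Delta/4\le0.8\Delta$. Consider one round, and let $\nu$ be the value of $\nu(M)$ at its start.

The marking sweep has $O(L)$ passes of $O(L)$ stages, each with $O(L)$ systems. Thus $|Z|=O(L^3)\nu$. A set disjoint from $Z$ has $b(S)=b_0(S)\le M+W$ by (3). So Lemma 3.1 applies to the buying sweep too.

The buying sweep has $O(\log L)$ passes of $O(\log L)$ stages. It creates $O(L\log^2L)\cdot\Delta\nu/L^6$ tokens, which is $O(W\nu/L^3)$. By (3), a set that still has $b(S)>M+3W$ either contains more than $L^6$ vertices of $Z$ or meets more than $W$ tokens. A disjoint family of such sets therefore has size $O(\nu/L^3)\le\nu/L$.

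So each round divides $\nu(M)$ by at least $L$. Initially $\nu(M)\le2^L$, and hence finally $\nu(M)=0$. ∎

By Theorem 3.2 and Lemma 2.3, the algorithm ends with $b(S)\le0$ for every $S$. By Menger's theorem $F$ is then a solution.

## 4. Proof of the performance guarantee

**Lemma 4.1.** *A phase with $\Delta>m^{1/\ell}$ costs $O(16^\ell L^2)\cdot\mathrm{OPT}$.*

**Proof.** By Lemmas 2.2 and 3.1, one system costs $O(16^\ell)(\theta\,\mathrm{OPT}/\Delta+m^2)$. Within a pass the values of $\theta$ grow geometrically and sum to $O(\Delta)$. Since $\mathrm{OPT}\ge m^3$ and each stage has $O(L)$ systems, a pass costs $O(16^\ell L)\cdot\mathrm{OPT}$. There are $O(\log L)$ buying passes in each of $O(L/\log L)$ rounds. ∎

**Proof of Theorem 1.1.** There are at most $m^{1/\ell}$ phases with small $\Delta$. Each takes time $m^{1+o(1)}$, and together they cost at most $50\,\mathcal H(k)\,\mathrm{OPT}$.

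Phases with large $\Delta$ occur only if $k>m^{1/\ell}$, in which case $L=O(\ell\log k)$. There are $O(\log k)$ of them by Theorem 3.2, and each makes $L^{O(1)}$ subroutine calls. Lemma 4.1 completes the proof. ∎

## 5. Implementation

Section 5.1 proves Lemma 2.1. Sections 5.2–5.5 prove Lemma 2.2, and Section 5.6 proves Lemma 2.3.

### 5.1. Finding the lists

Put $\epsilon=10^{-3}$, so that $2\theta=\epsilon^2g$. By (2),
$$\operatorname{sl}(S)\le2\theta\quad\text{implies}\quad(1-\epsilon)^2g\le\omega(S)\le(1+\epsilon)^2g.\tag{4}$$
This interval has length $4\epsilon g$.

Call $S$ *tight* if $\operatorname{sl}(S)\le\theta$. If $A$ and $B$ are tight, then uncrossing shows that $A\cap B$ or $A-B$ has $\operatorname{sl}\le2\theta$.

- In the first case, $\omega(A-B)$ and $\omega(B-A)$ are at most $4\epsilon g$. We call $A$ and $B$ *alike*.
- In the second case, $\omega(A\cap B)\le4\epsilon g$. We call them *apart*.

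Thus two tight sets are alike exactly when $\omega(A\cap B)>g/2$, and being alike is an equivalence relation.

For an ordered demand $\pi=(a,a')$ with requirement $r$, a *$\pi$-set* is a set containing $a$ but not $a'$. Let $\bar\pi=(a',a)$. For $S$ separating the pair put
$$\operatorname{sl}_\pi(S)=d(S)-r+D\ge\operatorname{sl}(S)\ge0.$$
Among sets with $\operatorname{sl}_\pi\le\theta$, two $\pi$-sets are alike by submodularity, and so are two $\bar\pi$-sets. A $\pi$-set and a $\bar\pi$-set are apart by (1).

**The system of a set $U\subseteq V$.** Let $d^+(S)=d(S)+\epsilon^2\omega(S\cap U)$, and define $\operatorname{sl}^+$ and $\operatorname{sl}^+_\pi$ from $d^+$. Compute a Gomory–Hu tree for $d^+$ and root it at $z$. The set $X_u$ of descendants of $u$, including $u$, is a minimum cut between $u$ and its parent. Call $u$ *critical* if $\operatorname{sl}^+(X_u)\le\theta$.

The sets of two critical vertices are alike if nested and apart if disjoint. So the critical vertices fall into classes, each totally ordered by ancestry, and sets from different classes are disjoint.

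Each class gives one list, namely the tree path $u_1,\dots,u_s$ from its lowest to its highest vertex. The stop is the parent of $u_s$, and $f_i=f(X_{u_i})$. Call $X_{u_s}$ the *top set* of the list. The sets $X_{u_1}$ satisfy (c).

**Proof of (a).** Let $S$ be admissible for $T$, with $S\cap T=\{u_1,\dots,u_i\}$. It separates $u_i$ from its parent, so its surplus is at least $\operatorname{sl}^+(X_{u_i})\ge0$.

Suppose the surplus is at most $\theta$. Then $u_i$ is critical. We may assume $f_i>0$. Choose a demand $(a,a')$ of requirement $f_i$ with $a\in X_{u_i}$ and $a'\notin X_{u_i}$, and follow the tree path from $a$ to $a'$.

Suppose $S$ separates an edge of this path with lower end $u$. Then $d^+(X_u)\le d^+(S)$ and $f(X_u)\ge f_i$, so $u$ is critical. On the ascending part of the path, $u$ is comparable with $u_i$. It therefore lies in $T$ and must equal $u_i$. On the descending part, $u$ lies in another list, so $u\notin S$.

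Hence the path starts in $S$, leaves it just after $u_i$, and never returns. So $f(S)\ge f_i$. ∎

For (b), say that $U$ is *good* for $\pi$ if:

1. every $\pi$-set with $\operatorname{sl}_\pi\le\theta/100$ has $\operatorname{sl}^+_\pi<\theta/20$; and
2. no set $X_u$ of the tree is a $\bar\pi$-set with $\operatorname{sl}^+_\pi\le\theta$.

**Lemma 5.1.** *If $U$ is good for $\pi=(a,a')$, then every $\pi$-set $B$ with $\operatorname{sl}_\pi(B)\le\theta/100$ is admissible in the system of $U$, with surplus less than $\theta/20$.*

**Proof.** Suppose $B$ separates an edge of the tree path from $a$ to $a'$, with lower end $u$. Then $\operatorname{sl}^+_\pi(X_u)\le\operatorname{sl}^+_\pi(B)<\theta/20$. So $u$ is critical, and by condition 2 the edge is ascending.

The first such edge has its lower end in $B$ and its upper end outside $B$. Let the lower end be $u_i$, in the list $T$. Then $f_i\ge r$. Also $B$, $X_{u_i}$ and $X_{u_1}$ are alike.

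Suppose that $u_j\notin B$ and $u_{j+1}\in B$ for some $j\le s$, and put $X=X_{u_j}$. Both $X-B$ and $B-X$ separate $u_j$ from $u_{j+1}$, so both have capacity at least $d^+(X)$. At least one of $X$, $X-B$, $B-X$ separates $a$ from $a'$, and so has capacity at least $r-D$. With (1) we get
$$d^+(X)+r-D\le d^+(X-B)+d^+(B-X)\le d^+(X)+d^+(B)-2\omega(X\cap B).$$
Hence $2\omega(X\cap B)\le\theta$. But $X\supseteq X_{u_1}$, so $\omega(X\cap B)>g/2$, a contradiction. Therefore $B$ meets $\{u_1,\dots,u_{s+1}\}$ exactly in $\{u_1,\dots,u_i\}$.

Next suppose that $B$ contains a vertex $u$ of another list, and put $X=X_u$. The set $B\cap X$ separates $u$ from its parent, so $d^+(B\cap X)\ge d^+(X)$. By submodularity, $d^+(B\cup X)\le d^+(B)$.

Now $X$ contains a tight set that is apart from $B$. So $\omega(B\cup X)>(1+\epsilon)^2g$, and $B\cup X$ is not tight by (4). It is therefore not a $\pi$-set, which means that $a'\in X$. Since $a\in X_{u_i}$, we have $a\notin X$, and the path descends from $u$ to $a'$. But $B$ separates no descending edge, so $a'\in B$, a contradiction.

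Thus $B$ is admissible. Its surplus is at most $\operatorname{sl}^+_\pi(B)$ because $f_i\ge r$. ∎

**Proof of (b).** We use the system of $U=\emptyset$ and those of $O(L)$ independent random sets. Each random $U$ is a union of top sets of the first system, each taken with probability $\epsilon$.

By (2), $D=\operatorname{sl}(\emptyset)\ge g$. So a tight set $S$ has $f(S)>0$, and it is a $\pi$-set with $\operatorname{sl}_\pi(S)=\operatorname{sl}(S)$ for some $\pi$. By Lemma 5.1 and a union bound, it suffices to show that a random $U$ is good for $\pi$ with constant probability whenever $\emptyset$ is not. We may assume there is a $\pi$-set $B_0$ with $\operatorname{sl}_\pi(B_0)\le\theta/100$.

Since $\emptyset$ is not good, the first tree has a $\bar\pi$-set with $\operatorname{sl}_\pi\le\theta$. Let $Y$ be the top set of its class. It is apart from $B_0$.

By Markov's inequality, the following has probability at least $\epsilon/2$: $Y$ is taken, and the other sets taken contain weight at most $4\epsilon g$ of $B_0$. Assume this event.

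A $\pi$-set $B$ as in condition 1 is alike with $B_0$, so $\omega(B\cap U)\le12\epsilon g$. Thus $\operatorname{sl}^+_\pi(B)\le\theta/100+24\epsilon\theta<\theta/20$. A $\bar\pi$-set with $\operatorname{sl}_\pi\le\theta$ is alike with $Y$, so its capacity rises by more than $\epsilon^2g/2=\theta$. This gives condition 2. ∎

The construction uses $O(L)$ Gomory–Hu trees, so Lemma 2.1 follows.

### 5.2. Sharing capacity among lists

For a list $T$, put $\gamma_T(u_1)=f_1-D$ and $\gamma_T(u_i)=f_i-f_{i-1}$ for $1<i\le s$. Put $\gamma_T=0$ elsewhere. Capacities $w$ *supply $t$ to $T$* if
$$w(\delta(S))\ge\gamma_T(S)+t\qquad\text{for all }S\text{ admissible for }T.$$

This is a flow condition. Treat $z$, the stop and the other lists as sinks, and add uncapacitated arcs $u_{i+1}\to u_i$ for $i<s$. By the max-flow min-cut theorem, $w$ supplies $t$ exactly when some flow has net outflow at least $\gamma_T(v)$ at every non-sink $v$, and at least $\gamma_T(u_1)+t$ at $u_1$.

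We use the theorem of Lovász [20] and Cherkassky [8]. It says that a capacitated undirected graph with terminals has a fractional packing of paths between distinct terminals in which the paths at each terminal form a maximum flow to the other terminals.

**Lemma 5.2.** *Partition the lists into parts, and suppose $w$ supplies $t$ to every list. Then there are capacities $w_j\le w$, with $\sum_jw_j\le4w$, such that $w_j$ supplies $t$ to every list in part $j$.*

**Proof.** Contract each part to a terminal, and let $z$ be one more terminal. Let $X_j$ be the minimal minimum cut separating terminal $j$ from the others. These sets are disjoint by (1). Let $\psi_j$ be the maximum flow from terminal $j$ in a Lovász–Cherkassky packing.

Let $w_j$ equal $w$ on edges meeting $X_j$, and the load of $\psi_j$ elsewhere. Each edge meets at most two sets $X_j$, and each path has two ends. So $\sum_jw_j\le4w$.

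The flow $\psi_j$ shows that $X_j$ is still a minimum cut under $w_j$. Let $S$ be admissible for a list in part $j$. Then $w_j(\delta(S\cup X_j))\ge w_j(\delta(X_j))$, and so
$$w_j(\delta(S))\ge w_j(\delta(S\cap X_j))=w(\delta(S\cap X_j)).$$
The set $S\cap X_j$ is admissible and contains the same list vertices as $S$. ∎

**Lemma 5.3.** *Suppose a system has nonnegative surpluses and its root capacities are multiples of $1/(2\cdot10^6)$. In time $m^{1+o(1)}$ we can find sets $B_T\subseteq F$, of total size $m^{1+o(1)}$, such that $B_T$ and the root edges supply 0 to $T$.*

**Proof.** Split the lists evenly into at most $2^{\lceil\sqrt L\rceil}$ parts. For each part compute $X_j$ as above, and a maximum flow with least total flow on $F$. Take the flow values to be multiples of $1/(2\cdot10^6)$. By the Lovász–Cherkassky theorem these flows have total load at most $2|F|$ on $F$. So their supports in $F$ have total size $O(|F|)$.

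For part $j$ keep the root edges, together with the edges of $F$ that meet $X_j$ or carry its flow. The proof of Lemma 5.2 shows that these supply 0 to the lists of the part. Recurse on them, with the other parts contracted into $z$.

The depth is $O(\sqrt L)$ and the total size grows by a constant factor per level. Each subproblem needs $m^{o(1)}$ flow computations. ∎

### 5.3. Packing violated sets

For Sections 5.3–5.5, fix a system as in Lemma 2.2. Put
$$\operatorname{vol}(v)=1+\deg_G(v),\qquad\lambda=\frac{\theta q}{L^6\operatorname{vol}(V)}\le1.$$
We *enlarge* each root edge $vz$ by $\lambda\operatorname{vol}(v)$. This keeps violated sets small, and the added capacity will later be turned into tokens. We also give each edge of $F$ cost 1.

For $E'\subseteq E$, let $C_T(E',t)$ be the least cost of a vector in $[0,1]^{E'}$ that, with the enlarged root edges, supplies $t$ to $T$. Lemma 5.2 gives
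$$\sum_TC_T(E,\theta)\le4(\alpha\,c(Q)+m).\tag{5}$$

A *subproblem* consists of a set $A$ of lists, an edge set $E'$ containing $B_A=\bigcup_{T\in A}B_T$, and a number $0<t\le\theta$ for which $C=\sum_{T\in A}C_T(E',t)$ is finite. Its *size* is $N=|E'|+\sum_{T\in A}|T|$.

Contract the lists outside $A$ into $z$, and ignore vertices that meet neither $E'$ nor a list. The edges of $B_A$ and the enlarged root edges have fixed capacities. Replace every other $e\in E'$ by a path consisting of a fixed unit edge and a *variable edge* of cost $c_e$ and capacity $y_e>0$. This path acts as one edge of capacity $\min(1,y_e)$. Its middle vertex has volume 0.

Let $w$ denote all these capacities. The *shortfall* of an admissible set is $\operatorname{sh}_T(S)=t+\gamma_T(S)-w(\delta(S))$. Since $B_T$ supplies 0 without the enlargement,
$$\operatorname{sh}_T(S)\le\theta-\lambda\operatorname{vol}(S)-y(\delta(S)).\tag{6}$$
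Let $y^*$ be the coordinatewise maximum of optimal vectors for the values $C_T(E',t)$, restricted to variable edges. Then $c\cdot y^*\le C$ and
$$\operatorname{sh}_T(S)\le y^*(\delta(S))-y(\delta(S)).\tag{7}$$

For a function $h$ on the vertices and an edge $e=uv$, write $\nabla_eh=|h(u)-h(v)|$. A *potential* for $T$ is a function $h\ge0$ that vanishes on the sinks of $T$, is nonincreasing along $T$, and has $\nabla_eh\le c_e$ on variable edges. Define
$$\operatorname{lin}_T(h)=(t-\tau)h(u_1)+\sum_v\gamma_T(v)h(v),\qquad\operatorname{val}_\tau(h)=\operatorname{lin}_T(h)-\sum_ew_e\nabla_eh.$$

The value is an integral over the level sets $\{h>x\}$, $x\ge0$. An admissible level set contributes $\operatorname{sh}_T(S)-\tau$. Any other nonempty level set misses $T$ and contributes $-w(\delta(S))<0$.

Let $V_T(\tau)$ be the largest value of a potential. By (7), $V_T(\tau)\le c\cdot y^*\le c(E)$ for $\tau\ge0$. A range of levels can be cut out of a potential without violating any constraint. So every nonempty level set of a maximizer is admissible and has shortfall at least $\tau$. This remains true if we cap the values of $h$ or restrict its support.

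**Lemma 5.4.** *There is $\Gamma=O(L)$ such that, for $\tau\ge\beta>0$, we can find potentials $h_T$ ($T\in A$) in time $Nm^{o(1)}$ with these properties:*

*(i) Every nonempty level set of $h_T$ is admissible and has nonnegative shortfall.*

*(ii) $\operatorname{val}_{\tau-\beta}(h_T)\ge\beta V_T(\tau)/(4\theta\Gamma)$.*

*(iii) $\sum_T\nabla_eh_T\le c_e$ on every variable edge.*

*(iv) Each $h_T$ has $\nabla_eh_T>0$ on at most $\theta/\lambda$ variable edges.*

**Proof.** Give the lists distinct binary labels of $L$ bits. Do the following for each power of two $H\in[1,c(E)]$.

For each bit position $i$, find a function $h^i$ from all vertices, including $z$, to $[0,H]$ that maximizes
$$\sum_{T:\ \text{bit }1}\operatorname{lin}_T(h)+\sum_{T:\ \text{bit }0}\operatorname{lin}_T(H-h)-\sum_ew_e\nabla_eh.\tag{8}$$
We require $\nabla_eh\le c_e$ on variable edges. We also require $h$ to be nonincreasing along lists with bit 1 and nondecreasing along lists with bit 0.

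Let $U_T$ be the set of vertices at which $h^i>H/2$ for every 1-bit $i$ of $T$, and $h^i<H/2$ for every 0-bit. These sets are disjoint. For each $T$, maximize $\operatorname{val}_{\tau-\beta}$ over the potentials supported in $U_T$.

All these programs are duals of minimum-cost flow problems, and their total size is $NL^{O(1)}$. Let $h_T$ be the best potential found for $T$ over all $H$, divided by $\Gamma$, where $\Gamma$ is twice the number of values of $H$.

Property (i) holds because each potential found is a maximizer. Property (iii) holds because, for each $H$, an edge meets at most two sets $U_T$. By (6) the support of $h_T$ has volume at most $\theta/\lambda$. A maximizer that vanishes at both ends of a subdivided edge also vanishes at its middle. This gives (iv).

For (ii) assume $V_T(\tau)>0$. The function $\sum_ew_e\nabla_eh$ is submodular with respect to pointwise minimum and maximum, and $\operatorname{lin}_T$ is modular. So $\operatorname{val}_\tau$ has a least maximizer. Let $H^*$ be its largest value. We have three bounds:

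- $H^*\ge V_T(\tau)/\theta$, by (6).
- $H^*\ge1$, since otherwise the maximizer could be scaled up.
- $H^*\le c(E)$, since by (7) each of its level sets is crossed by a variable edge.

Choose the power of two $H$ with $H^*/2<H\le H^*$. Let $\hat h$ be the least maximizer among potentials bounded by $H$. It attains the value $H$. Otherwise it would be an uncapped maximizer by concavity, contrary to the choice of $H^*$.

Let $i$ be a 1-bit of $T$. Then $\min(\hat h,h^i)$ is a potential for $T$. Also $\max(\hat h,h^i)$ is feasible for (8), and it agrees with $h^i$ on all other lists. By submodularity, these two functions have total objective at least that of $\hat h$ and $h^i$. So both are optimal, and minimality gives $\hat h\le h^i$. In the same way $\hat h\le H-h^i$ for every 0-bit.

Hence $\max(\hat h-H/2,0)$ is a potential supported in $U_T$. Its level sets have shortfall at least $\tau$. Its value at threshold $\tau-\beta$ is therefore at least $\beta H/2\ge\beta V_T(\tau)/(4\theta)$. ∎

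### 5.4. Thinning a subproblem

**Lemma 5.5.** *Given a subproblem with $t>\theta/(2\ell)$, in time $Nm^{o(1)}$ we can find $E''$ with $B_A\subseteq E''\subseteq E'$ such that*
$$|E''|\le|B_A|+L^{O(1)}|A|\,\theta/\lambda,\qquad\sum_{T\in A}C_T\Bigl(E'',\,t-\frac\theta{2\ell}\Bigr)\le16C+4|B_A|+4.$$

**Proof.** Put
$$\xi=m^{-10},\qquad\Lambda=2\ln(2\theta/\xi),\qquad J=\lceil\log c(E)\rceil,\qquad\beta=\theta/(4\ell J).$$
An *update at threshold $\tau$* applies Lemma 5.4, computes the loads $x_e=\sum_T\nabla_eh_T$, and multiplies each $y_e$ by $1+x_e/c_e$. A *repair* performs $\lceil8\Lambda\Gamma\theta/\beta\rceil$ updates at each of the thresholds $\beta,2\beta,\dots,J\beta$, in this order.

Start with $y_e=\xi$ for all variable edges. Repeat the following $I=\lceil2\Lambda\rceil$ times: repair, record $y$, and replace each $y_e$ by $\max(y_e/2,\xi)$. Values are rounded up to multiples of $\xi^2$, which adds less than $1/m$ to the cost in all.

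Let $E''$ consist of $B_A$ and the edges that ever received positive load. There are $L^{O(1)}$ updates, so the time and size bounds follow from Lemma 5.4.

*A repair removes almost all shortfall.* By (i) and (6), an edge receives load only when $y_e\le\theta$. So $y_e\le2\theta$ always. Since $\ln(1+u)\ge u/2$ on $[0,1]$, the total load on $e$ during one repair is at most $\Lambda c_e$.

Fix $T$ and a threshold $\tau$. The sum of the potentials $h_T$ used at this threshold, divided by $\Lambda$, is therefore a potential. The function $\operatorname{val}$ is concave and positively homogeneous in $h$, and it decreases as $y$ grows. So (ii) and the number of updates give
$$V_T^{\text{before}}(\tau-\beta)\ge2\,V_T^{\text{after}}(\tau),$$
where the superscripts refer to the block of updates at threshold $\tau$.

Since $V_T(0)\le c(E)$, a repair ends with $V_T(J\beta)\le1$. The indicator of an admissible set is a potential. So every shortfall is then at most $\theta/(4\ell)+1$.

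*Some recorded vector is cheap.* Let $\Phi=\sum_ec_ey_e^*\ln y_e$. An update raises $c\cdot y$ by $\sum_ey_ex_e$. By (i) and (7), integrated over the level sets, this is at most $\sum_ey_e^*x_e$. That sum is at most twice the increase in $\Phi$.

The range of $\Phi$ has length at most $C\Lambda/2$, and each halving lowers $\Phi$ by at most $C\ln2$. So, apart from rounding, the repairs raise the cost by at most $C\Lambda+2IC\ln2$ in total.

Halving a recorded vector of cost $\kappa$ lowers the cost by at least $\kappa/2-\xi c(E)$, and the cost never falls below its initial value. Hence the average recorded cost is at most
$$2C\Lambda/I+4C\ln2+1\le4C+1.$$

Take the cheapest recorded vector and truncate it at 1. Delete the edges outside $E''$, whose total capacity is at most $m\xi$. Together with $B_A$ and the enlarged root edges, the result supplies $t-\theta/(2\ell)$ to every list of $A$. It costs at most $4C+1+|B_A|$. Lemma 5.2, with one list per part, finishes the proof. ∎

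### 5.5. Buying the edges

We now prove Lemma 2.2. Begin with all lists, $E'=E$ and $t=\theta$. Split the lists evenly into at most $\lceil m^{1/\ell}\rceil$ parts. Apply Lemma 5.5 to each part and recurse on the result.

After $\ell$ levels each list $T$ has its own edge set $E_T\supseteq B_T$. Write $C_T=C_T(E_T,\theta/2)$. By (5) and Lemma 5.5,
$$\sum_TC_T=O(16^\ell)\,(\alpha\,c(Q)+m^2).\tag{9}$$

The edge sets produced at any one level have total size
$$\sum_T|B_T|+L^{O(1)}q\theta/\lambda=m^{1+o(1)}.$$
Each is used by at most $\lceil m^{1/\ell}\rceil$ subproblems of the next level. This gives the time bound.

Now remove the enlargement of the root edges. Each vertex $v$ tosses $\operatorname{vol}(v)$ independent coins, and each coin yields a token at $v$ with probability $\lambda$. The expected number of tokens is $\theta q/L^6\ge L^2$. So with high probability there are at most twice that many.

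For each $T$, use one minimum-cost flow to find a cheapest $P_T\subseteq E_T-F$ that supplies $\lceil\theta/16\rceil$ to $T$, together with $E_T\cap F$, the root edges and the tokens. Return $P=\bigcup_TP_T$. By (9), Lemma 2.2 follows from the next lemma.

**Lemma 5.6.** *With high probability $P_T$ exists and costs at most $2(C_T+1)$.*

**Proof.** We use three known facts.

- The optimum of a maximum-profit flow problem is submodular in the capacities of arcs with a common head [13].
- Let $\Psi$ be a nonnegative monotone submodular set function. Its expectation under independent sampling is at least $1-1/e$ times its expectation under any distribution with the same or smaller marginals [4].
- If moreover its marginal values are at most $\rho$, then under independent sampling $\Pr[\Psi\le\frac12\mathbf E\Psi]\le\exp(-\mathbf E\Psi/(8\rho))$ [22].

Put $\rho=4(C_T+1)/\theta$. For a set $Y$ of coins let $\Psi(Y)$ be the maximum of $\rho t-c(P')$. Here $t$ ranges over the integers in $[0,\theta/2]$. The set $P'\subseteq E_T-F$ must supply $t$ to $T$, together with $E_T\cap F$, the root edges and the tokens of $Y$.

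This is a maximum-profit flow problem in which tokens are unit arcs into $z$. So $\Psi$ is monotone and submodular. It is nonnegative because $B_T\subseteq E_T$. Removing a token lowers the supply by at most one, so its marginal values are at most $\rho$.

If each coin is given capacity $\lambda$, there is a fractional flow of profit at least $\rho\theta/2-C_T\ge\rho\theta/4$. Write it as a convex combination of integral flows. This gives a distribution on sets $Y$ with marginals at most $\lambda$ and $\mathbf E\Psi\ge\rho\theta/4$.

By the last two facts, our tokens satisfy $\Psi\ge\rho\theta/16$ with probability $1-e^{-\Omega(\theta)}$. The maximizing pair then has $t\ge\theta/16$ and $c(P')\le\rho\theta/2=2(C_T+1)$. ∎

### 5.6. Small deficiencies

It remains to prove Lemma 2.3. Let $\mathcal D$ be the family of sets of deficiency $\Delta$. We build an ordered edge set $Y$ that covers $\mathcal D$, and then prune it. We also build dual values $y_S\ge0$ on $\mathcal D$, with $\sum_{S:e\in\delta(S)}y_S\le c_e$ for $e\notin F$. An optimal solution has at least $\Delta$ unbought edges across each member of $\mathcal D$, so $\sum_Sy_S\le\mathrm{OPT}/\Delta$.

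Let $\mathcal D_Y$ consist of the members not crossed by $Y$. If it is nonempty, it is the family of sets of maximum deficiency for $F\cup Y$. It is closed under complements. For any two members, it contains both their intersection and union, or both their differences. Its minimal members are called *cores*. No member splits a core, so the cores are disjoint.

**Finding the cores.** Give every vertex a root edge of capacity $1/(2m)$, and compute a Gomory–Hu tree of this network on $F\cup Y$. Let $K_1,K_2,\dots$ be the minimal tree cuts in $\mathcal D_Y$, and let $K_0$ be the rest of $V$. For each $K_i$, $i\ge0$, contract everything else into $z$ and compute another tree. These instances have total size $O(m)$. We claim that every core is a cut of one of the new trees. The cores are then the minimal such cuts in $\mathcal D_Y$.

A core $C$ lies in some $K_i$. Let $(a,a')$, with $a\in C$, be a demand attaining $f(C)$. In each tree, the minimum cut for this pair is a set of least cardinality among the available minimum $a$–$a'$ cuts of $F\cup Y$. All of these lie in $\mathcal D_Y$. So if the tree cut contains $a$, it equals $C$.

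If $a'\notin K_i$, this proves the claim. If $a'\in K_i$, then $C\ne K_i$, so the cut of the first tree is not $C$. It is then the least minimum cut on the side of $a'$, and it contains some $K_j$ with $j\ge1$. If the cut of the new tree contained $a'$, this $K_j$ would lie in $K_i-\{a\}$, which is impossible.

**Closures.** Let there be $q$ cores, and pick a vertex $t_j$ in the $j$th. Let $\mathcal R_j$ consist of the members of $\mathcal D_Y$ that contain $t_j$ and no other $t_i$. Every member of $\mathcal D_Y$ contains some $t_i$, so $\mathcal R_j$ is closed under intersection and union. Write $\operatorname{cl}_j(X)$ for its least member containing $X$, if there is one.

Apply Lemma 2.1 to $F\cup Y$ with root edges $\omega(t_j)=\frac12$, and with $g=\frac12$ and $D=\Delta-\frac12$. A set with deficiency $b$ and $x$ of the vertices $t_j$ has $\operatorname{sl}=\Delta-b+(x-1)/2$. So (2) reduces to $\Delta-b+\sqrt x\ge1$, which holds.

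The sets with $\operatorname{sl}=0$ are exactly the members of the families $\mathcal R_j$. All surpluses are multiples of $2\theta$. So by (a) and (b), these members are exactly the admissible sets of surplus zero.

For each list $T$, compute a flow that supplies 0 and uses only $B_T$ and root edges. As in [21], the admissible sets of surplus zero are the sets that contain $u_1$, are closed in the residual graph, and contain neither a sink nor a vertex whose outflow constraint is slack. They are closed under union, so they all lie in one $\mathcal R_j$. Part (c) identifies this $j$, and shows that each $j$ has $O(L)$ lists.

Thus $\operatorname{cl}_j(X)$ is the smallest outcome of $O(L)$ graph searches. We always advance the surviving search that has scanned the least volume, and stop when that search is complete. The searches are resumed when $X$ grows. Computing an increasing sequence of closures up to volume $N$ takes time $NL^{O(1)}$.

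**An iteration.** Start with $S_j$ equal to the $j$th core, and call every $j$ *active*. Raise $y_{S_j}$ at unit rate for all active $j$. Suppose the constraint of an edge $uv$ becomes tight, where $j$ is active, $u\in S_j$ and $v\notin S_j$. There are two cases.

- Suppose $v$ lies in no $S_i$, and $S'=\operatorname{cl}_j(S_j+v)$ exists and has volume at most $8\operatorname{vol}(V)/q$. Then $uv$ is a *growth edge* with *tail* $u$, *head* $v$ and *block* $S'-S_j$. Replace $S_j$ by $S'$.
- Otherwise $uv$ is a *final edge*, and $j$ becomes inactive.

Stop once at least $q/2$ indices are inactive. Append to $Y$ the growth edges, in order, and then the final edges.

The sets $S_j$ stay disjoint. Indeed $S'\cap S_i$ contains none of $t_1,\dots,t_q$. So $S'-S_i$ belongs to $\mathcal R_j$, and minimality gives $S'-S_i=S'$.

We also have the following.

(∗) *A member $X$ of $\mathcal D_Y$ crossed by no growth edge found so far does not split any $S_j$.*

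To see this, complement $X$ if necessary so that $t_j\in X$. Then $X$ contains the core. If it contains $S_j$ before a growth edge $uv$, it contains $v$. Then $X\cap S'$ is a member of $\mathcal R_j$ containing $S_j+v$, so $X\supseteq S'$.

Consider a core of the next iteration that contains only one $t_j$, with $j$ inactive. It contains both ends of the final edge of $j$, and by (∗) it meets no other $S_i$. So the closure in the first case existed, and the core has volume greater than $8\operatorname{vol}(V)/q$. There are at most $q/8$ such cores.

Hence at most $5q/8$ new cores contain just one $t_j$, and there are at most $13q/16$ new cores in all. After $O(L)$ iterations $Y$ covers $\mathcal D$.

In an iteration, the rate at which an edge is loaded changes $O(1)$ times. So a priority queue handles all events in near-linear time. Denominators at most double per iteration. The total time is $m^{1+o(1)}$.

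**Clean-up.** Scan the growth edges from last to first. Delete one if no remaining later edge has an end in its block.

This keeps $\mathcal D$ covered. Suppose that only the scanned edge covers $X$, and that this edge grew $S$ into $S'$. By (∗) and symmetry we may assume $S\subseteq X$. Then $S'-X$ contains none of that iteration's vertices $t_j$, so $X\cup S'\in\mathcal D$. Neither the scanned edge nor an earlier one crosses $X\cup S'$, so a remaining later edge does. That edge does not cross $X$. It therefore has an end in $S'-X$, which lies in the block, and the scanned edge is kept.

**Cost.** Fix a moment in an iteration with $q$ cores, and call the vertices of the current sets $S_1,\dots,S_q$ *old*. Only later growth edges, and final edges of this or later iterations, can cross these sets. There are at most $\phi=16q/3$ such final edges. We count the old ends of all these edges that are kept.

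By (∗), each set formed later contains some $S_j$ and splits no set formed before it. Call a later growth edge *merging* if its block has an old vertex. Such an edge places two of the sets $S_j$ in a common set for the first time. So there are at most $q$ merging edges, and at most $q$ old heads.

If a vertex lies in the blocks of two later growth edges, the second block contains the whole set formed by the first edge. The second edge is then merging. In particular, the blocks of later nonmerging edges are disjoint.

Start a walk at each kept later growth edge with an old tail. If the current edge is merging, stop. Otherwise its block contains an end of a subsequent kept edge. If that end is a tail, continue along its edge. If not, stop at that end, which is the head of a merging edge or an end of a final edge.

These walks are disjoint, so there are at most $q+q+2\phi$ of them. Adding the old heads and the ends of final edges, the number of old ends is at most $3q+4\phi<25q$.

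More than $q/2$ sets are active. So at every moment the active sets are crossed by at most 50 kept edges on average. All kept edges are tight, and hence their cost is at most $50\sum_Sy_S\le50\,\mathrm{OPT}/\Delta$. This proves Lemma 2.3. ∎

## 6. Concluding remarks

The guarantee proved here is weaker than the bounds $2\mathcal H(k)$ and 2 of slower algorithms, and its constants are large. We have not obtained a constant guarantee in almost-linear time. Of the two factors $L$ in Lemma 4.1, one comes from paying separately for each system and the other from paying separately for each round.

The algorithm of [12] applies to all proper functions. Ours uses explicit demand pairs in Section 5.1, and we do not know whether Lemma 2.1 extends to proper functions given by an oracle. We also leave open whether the algorithm can be made deterministic.
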